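# Grouping Matrix Multiplication by Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

How should a query plan group a matrix multiplication? In the $\omega$-submodular width of Abo Khamis, Hu and Suciu, a plan for a Boolean conjunctive query may fix some query variables and run one multiplication per assignment. We ask whether it pays to group by a *latent* variable, one that does not occur in the query and is built from the data.

We show that it does. We define the *latent submodular width*, which never exceeds the $\omega$-submodular width, and answer every fixed query deterministically with this exponent, up to any $\varepsilon>0$. For every $2<\omega<3$, the exponent of a planar pattern with seven vertices falls from $\frac{3\omega-1}{\omega+1}$ to at most $1+\frac\omega3$. For a family of batched triangle queries we determine the new width exactly. Given the rectangular multiplication bounds of 2026, it equals the value that the old width attains only if $\omega=2$.

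With the same bounds, we detect triangles in any subgraph of a preprocessed $N$-edge graph in time $O(N^{4/3+\varepsilon})$, where the best previous exponent known to us is $18/13$. The exponent $4/3$ is optimal for covers by dense boxes, even if $\omega=2$. Combining our covers with a recent masked-product algorithm brings it strictly below $4/3$.

## 1 Introduction

We study the evaluation of a *Boolean conjunctive query*, or *query* for short:
$$Q()\ \text{:-}\ \bigwedge_{e\in\mathcal E}R_e(e).$$
Here $\mathcal E$ is a family of subsets of a variable set $\mathcal V$, and the task is to decide whether some assignment satisfies every atom. The query is fixed, and $N$ denotes the size of the database.

### 1.1 Background

The submodular width [19, 4] describes algorithms that partition the data and choose a join plan for each part. Abo Khamis, Hu and Suciu [3] added matrix multiplication (MM) to these plans. Their $\omega$-submodular width recovers, for example, the exponent $\frac{2\omega}{\omega+1}$ of Alon, Yuster and Zwick [9] for triangles. With $\omega\le 9/4$ [20], this exponent is $18/13$, and it is still the best published bound for triangles in sparse graphs [7].

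An MM step in [3] has three dimensions $X,Y,Z$ and a set $G$ of *group-by variables*. Grouping replaces one large sparse product by many small dense ones. However, $G$ must consist of query variables. Whenever $X,Y,Z$ share information that no variable isolates, the plan pays for it in all three dimensions. The polymatroid that proves the lower bound for the triangle in [3] is of exactly this kind. This raises our question:

> *Can a plan manufacture its own group-by variables, and does this lower the worst-case exponent?*

### 1.2 Our Contributions

Let $\mu$ be the cost function of either square or rectangular MM, and let $\mathsf{subw}_\mu$ be the width of [3] under this cost (Section 3).

- We define the **latent submodular width** $\mathsf{lsubw}_\mu$ and prove that $\frac{\omega+1}{2\omega}\,\mathsf{subw}_\mu\le\mathsf{lsubw}_\mu\le\mathsf{subw}_\mu$.
- We answer any query in deterministic time $O(N^{\mathsf{lsubw}_\mu(Q)+\varepsilon})$, using MM as a black box. The $N^\varepsilon$ overhead is larger than the $\log^2N$ overhead of [3].
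- We show that the new width is **strictly smaller** on the queries of Table 1 whenever $2<\omega<3$. The gap remains if the framework of [3] is given rectangular MM.
- We determine the optimal exponent for covering the triangles of a sparse graph by dense boxes. This gives faster triangle detection in subgraphs of a preprocessed graph.

| Problem | Best prior exponent known to us | Our exponent |
|---|---|---|
| Any query | $\mathsf{subw}_\mu(Q)$ [3] | $\mathsf{lsubw}_\mu(Q)$ |
| Stacked tetrahedron | $\frac{3\omega-1}{\omega+1}\ \ (1.769)$ | $1+\frac\omega3\ \ (1.75)$ |
| Batched triangle $Q_k$, $k\ge4$ | $1+(1-\frac2k)\frac{2\omega}{\omega+1}$ | $1+(1-\frac2k)\frac43$ |
| Triangle in a subgraph, after preprocessing | $\frac{2\omega}{\omega+1}\ \ (1.385)$ [9] | below $\frac43$ |

**Table 1.** Exponents up to an additive $\varepsilon$. Numerical values use $\omega=9/4$. The last two rows use the rectangular bound (1), and the last row also uses [7].

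### 1.3 Paper Outline

Section 2 gives an overview and Section 3 fixes notation. Section 4 defines the width. Section 5 evaluates it on examples, with proofs in Appendix A. Section 6 contains the algorithm. Sections 7 and 8 discuss related work and open problems.

## 2 Overview

The extremal polymatroid for the triangle in [3] has $X=(a,d)$, $Y=(b,d)$ and $Z=(c,d)$. The variables $a,b,c$ are independent with entropy $\alpha=\frac{\omega-1}{\omega+1}$ each, and $d$ is independent of them with entropy $1-2\alpha$. It describes a disjoint union of complete tripartite graphs.

Enumerating the triangles and running one dense product both have exponent $\frac{2\omega}{\omega+1}$. Grouping by $X$, $Y$ or $Z$ removes one dimension and is no better than enumeration. Grouping by $d$ has the much smaller exponent $1-2\alpha+\omega\alpha$, but $d$ is not a query variable.

### 2.1 Q1: How do we create a latent variable?

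Real data need not split into components. Instead, we choose a few values $w$ of $Y$, called *pivots*, so that almost every triangle $(x,y,z)$ has a pivot $w$ for which $(x,w,z)$ is also a triangle. We then group by the pivot.

In entropy terms, the number of groups is the mutual information $I(Y;XZ)$. Inside a group, $X$ and $Z$ shrink as if we had fixed $Y$, yet $Y$ survives as a dimension. A counting argument shrinks $Y$ as well, to $h(Y|XZ)+\Delta$, where
$$\Delta=I(X;Y|Z)+I(Y;Z|X)+I(X;Z|Y).$$
In the example above, $\Delta=0$, and the cost is exactly that of grouping by $d$.

### 2.2 Q2: How do we pay for it?

To find the pivots, we list the triangles. This is useless for the triangle query itself. In a larger query, however, the product is repeated for every value of $G$. We build the groups once for each value of a subset $G_0\subseteq G$ and reuse them for all its extensions.

## 3 Preliminaries

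**Polymatroids.** A polymatroid is a monotone submodular function $h:2^{\mathcal V}\to\mathbb R_+$ with $h(\emptyset)=0$. It is *edge-dominated* if $h(e)\le1$ for all $e\in\mathcal E$. We write $ST$ for $S\cup T$, and
$$h(S|T)=h(ST)-h(T),\qquad I(S;S'|T)=h(S|T)-h(S|S'T).$$

**Matrix multiplication.** Multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix takes time $O(N^{\mu(a,b,c)+\varepsilon})$. Throughout, $\mu$ is one of two functions:

- the *square* cost $\omega^\square(a,b,c)=a+b+c-(3-\omega)\min(a,b,c)$, where $\omega\in[2,3]$ is any upper bound on the MM exponent;
- the optimal *rectangular* exponent $\bar\omega(a,b,c)$.

In both cases we put $\omega=\mu(1,1,1)$ and $\gamma=\omega-2$. The function $\mu$ is symmetric, nondecreasing, homogeneous and continuous [17], and $a+b\le\mu(a,b,c)\le\omega^\square(a,b,c)$. Negative arguments are read as $0$. For fixed $\varepsilon$, our algorithms need only finitely many shapes and approximate values of $\mu$, which we hard-wire.

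Uznański [21] and Amanov, van den Berg and Zuiddam [10] proved that $\bar\omega(1,s,1)\le1+s+\frac1{4s}$ for $s\ge\frac12$. By homogeneity,
$$\bar\omega(a,b,a)\le a+b+\frac{a^2}{4b}\qquad\text{for } b\ge a/2>0.\tag{1}$$

**Variable elimination.** An *elimination order* is an ordered partition of $\mathcal V$. Each step eliminates one block. Its *bag* $U$ is the union of the current hyperedges that meet the block. These hyperedges are replaced by a single one, namely $U$ minus the block.

We call the MM options that [3] allows in a step its *splits*. A split partitions $U$ into three *parts* $X,Y,Z$ and a group-by set $G$. One part is the eliminated block, and no current hyperedge meets all three parts. When the block is a single variable, every such partition with nonempty parts is a split.

A step is executed by a join, at cost $h(U)$, or through a split, at cost
$$\mathsf{MM}(X;Y;Z|G)=h(G)+\mu\big(h(X|G),h(Y|G),h(Z|G)\big).$$
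A *plan* is an order together with one option for each step, and its cost is the largest step cost. The width $\mathsf{subw}_\mu(Q)$ is the maximum, over edge-dominated polymatroids, of the least cost of a plan. For $\mu=\omega^\square$ it is the $\omega$-submodular width.

**Fact 3.1** ([9, 3]). *If $h(XY),h(YZ),h(XZ)\le s$, then $h(XYZ)\le\frac32s$ and*
$$\min\big(h(XYZ),\ \mu(h(X),h(Y),h(Z))\big)\le\tfrac{2\omega}{\omega+1}\,s.$$

The first bound is Shearer's inequality. The second holds because submodularity bounds each of $h(X),h(Y),h(Z)$ by $2s-h(XYZ)$.

## 4 The Latent Submodular Width: Formal Definition

**Definition 4.1 (Latent multiplication).** For disjoint sets $X,Y,Z$, with $\Delta$ as in Section 2.1, let
$$b_h=\min\big(h(Y),\ h(Y|XZ)+\Delta\big),\qquad L_h(X;Y;Z)=I(Y;XZ)+\mu\big(h(X|Y),\ b_h,\ h(Z|Y)\big).$$
Given a split and a subset $G_0\subseteq G$, let $h'=h(\cdot\,|G_0)$ and
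$$\mathsf{LMM}(X;Y;Z|G;G_0)=\max\big(h(G_0XYZ),\ h(G)+L_{h'}(X;Y;Z)\big).$$
Any of the three parts may take the role of $Y$, which we call the *pivot part*.

The first term pays for building the groups, and the second for the products.

**Definition 4.2 (Latent submodular width).** The width $\mathsf{lsubw}_\mu(Q)$ is defined like $\mathsf{subw}_\mu(Q)$, except that a step may also use any split, pivot part and set $G_0$, at cost $\mathsf{LMM}$.

**Proposition 4.3.** *For every polymatroid and split, both $\mathsf{MM}$ and $\mathsf{LMM}$ are at least*
$$M=\max\big(h(GXY),\ h(GYZ),\ h(GXZ)\big).$$

*Proof.* For $\mathsf{MM}$, use $\mu(a,b,c)\ge a+b$ and submodularity. For $\mathsf{LMM}$, compute all quantities under $h'$. Since $b_{h'}\ge h'(Y|XZ)$, we have
$$L_{h'}\ge I(Y;XZ)+h'(Y|XZ)+h'(X|Y)=h'(XY),$$
and symmetrically $L_{h'}\ge h'(YZ)$. Also $L_{h'}\ge I(Y;XZ)+h'(X|Y)+h'(Z|Y)\ge h'(XZ)$. Finally, $h(G)+h'(S)\ge h(GS)$ for every $S$. ∎

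**Proposition 4.4.** $\ \frac{\omega+1}{2\omega}\,\mathsf{subw}_\mu(Q)\le\mathsf{lsubw}_\mu(Q)\le\mathsf{subw}_\mu(Q)$.

*Proof.* The upper bound is immediate. For the lower bound, take a step that uses $\mathsf{LMM}$. Apply Fact 3.1 to $h(\cdot\,|G)$ with $s=M-h(G)$. It shows that a join or an ordinary product executes the same step at cost at most $\frac{2\omega}{\omega+1}M$. Now apply Proposition 4.3. ∎

## 5 The Latent Submodular Width for Example Queries

Define
$$\tau_\mu=\frac{6-\omega}{5-\omega}\ \text{ for }\mu=\omega^\square,\qquad\qquad\tau_\mu=\frac43\ \text{ for }\mu=\bar\omega .$$
In both cases $\tau_\mu<\frac{2\omega}{\omega+1}$ whenever $2<\omega<3$. The following lemma is the latent counterpart of Fact 3.1.

**Lemma 5.1.** *Let $h$ be a polymatroid with $h(XY),h(YZ),h(XZ)\le1$ and $h(Y)\le h(X),h(Z)$. If $h(XYZ)\ge\tau_\mu$, then $L_h(X;Y;Z)\le\tau_\mu$. The conclusion is strict if $\mu=\bar\omega$ and $h(Y)>\frac13$.*

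The **stacked tetrahedron** $Q_{\rm st}$ has a binary atom for each edge of the following planar graph. Start with a 4-clique on $P,X,Y,Z$. For each of the faces $PXY$, $PYZ$ and $PXZ$, add an *outer* vertex adjacent to the three corners of that face.

**Theorem 5.2.** *For both choices of $\mu$,*
$$\mathsf{subw}_\mu(Q_{\rm st})=\frac{3\omega-1}{\omega+1}\qquad\text{and}\qquad\mathsf{lsubw}_\mu(Q_{\rm st})\le1+\frac\omega3 .$$

The difference between the two expressions is $\frac{(\omega-2)(3-\omega)}{3(\omega+1)}$, which is positive for $2<\omega<3$.

The **batched triangle** $Q_k$ has variables $X,Y,Z$ and $P=\{P_1,\dots,P_k\}$:
$$Q_k()\ \text{:-}\ B(P)\wedge\bigwedge_{i<j}R_{ij}(P_i,P_j,X,Y)\wedge S_{ij}(P_i,P_j,Y,Z)\wedge T_{ij}(P_i,P_j,X,Z).$$
Each tuple of $B$ selects a graph, and the query asks whether one of these graphs has a triangle.

**Theorem 5.3.** *For $k\ge4$ and both choices of $\mu$,*
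$$\mathsf{subw}_\mu(Q_k)=1+\Big(1-\frac2k\Big)\frac{2\omega}{\omega+1}\qquad\text{and}\qquad\mathsf{lsubw}_\mu(Q_k)=1+\Big(1-\frac2k\Big)\tau_\mu .$$

## 6 Algorithm for Answering Queries in Latent Submodular Width Time

**Theorem 6.1.** *For every fixed query $Q$, both choices of $\mu$, and every $\varepsilon_0>0$, there is a deterministic algorithm that answers $Q$ in time $O(N^{\mathsf{lsubw}_\mu(Q)+\varepsilon_0})$.*

We first construct the pivots. We then partition the data into uniform instances and run a plan on each. The notation $\tilde O$ hides polylogarithmic factors.

### 6.1 Pivot Covers

Let $T\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$ be nonempty, with projections $T_Y$, $T_{XY}$, and so on. Let $d_{X|Y}$ be the largest number of values $x$ paired with a single $y$ in $T_{XY}$. Define $d_{Y|X}$, $d_{Z|Y}$ and $d_{Y|Z}$ likewise. A *box* is a product of three sets.

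**Lemma 6.2 (Pivot cover).** *For $0<\rho\le1$, put*
$$K=\Big\lceil\frac{2|T_Y|\,|T_{XZ}|}{\rho|T|}\,(1+\ln|T|)\Big\rceil,\qquad\beta=\frac{2K\,d_{X|Y}\,d_{Y|X}\,d_{Z|Y}\,d_{Y|Z}}{\rho|T|}.$$
*In time $\tilde O(|T|)$ we can find at most $K$ pivots $w\in T_Y$, a box $A_w\times B_w\times C_w$ for each, and a set $T'\subseteq T$, such that:*

1. *$A_w=\{x:(x,w)\in T_{XY}\}$ and $C_w=\{z:(w,z)\in T_{YZ}\}$;*
2. *$|B_w|\le\beta$, and every $y\in B_w$ has a common neighbor with $w$ in $T_{XY}$;*
3. *$|T'|\le\rho|T|$, and every triple of $T\setminus T'$ lies in one of the boxes.*

*Proof.* Call a pair $(x,z)$ *rich* if it extends to at least $\theta=\rho|T|/(2|T_{XZ}|)$ triples of $T$. Put the triples of all other pairs into $T'$. There are at most $\rho|T|/2$ of them.

Repeatedly choose the value $w$ that extends the most unassigned rich pairs, and assign those pairs to $w$. Each round assigns at least a $\theta/|T_Y|$ fraction of the remaining pairs. After $K$ rounds, at most $|T|\exp(-K\theta/|T_Y|)<1$ pairs remain.

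For a pivot $w$ and a value $y$, consider the triples $(x,y,z)\in T$ whose pair $(x,z)$ is assigned to $w$. Suppose they contain $a(w,y)$ distinct values of $x$ and $c(w,y)$ distinct values of $z$. Then there are at most $a(w,y)\,c(w,y)$ such triples. All these values lie in $A_w$ and $C_w$ respectively, so
$$\sum_ya(w,y)\le d_{X|Y}\,d_{Y|X},\qquad\sum_yc(w,y)\le d_{Z|Y}\,d_{Y|Z}.$$

Let $\lambda=\rho|T|/(2K\,d_{Z|Y}\,d_{Y|Z})$ and $B_w=\{y:a(w,y)\ge\lambda\}$. The first sum gives $|B_w|\le\beta$. Since $\lambda>0$, every $y\in B_w$ has a common neighbor with $w$.

Add to $T'$ every triple whose pair is assigned to some $w$ with $y\notin B_w$. By the second sum, there are at most $\sum_{w,y}\lambda\,c(w,y)\le\rho|T|/2$ of these. Every remaining triple lies in the box of its pivot.

For the running time, keep the greedy counts in a priority queue. Each triple causes at most one update. All other quantities are obtained by sorting. ∎

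### 6.2 Uniform Instances

This subsection adapts the uniformization of Marx [19]. Write $\ell=\mathsf{lsubw}_\mu(Q)$. We have $\ell\ge1$, by Proposition 4.3 applied to the polymatroid that equals $1$ on all nonempty sets. Fix a small $\eta>0$ and put $\Lambda=\ell+2\eta$.

An *$\varepsilon$-polymatroid* is a monotone, edge-dominated function $h:2^{\mathcal V}\to[0,\Lambda]$ with $h(\emptyset)=0$ that is submodular up to an additive error $\varepsilon$.

**Lemma 6.3.** *There is an $\varepsilon\in(0,\eta)$ such that every $\varepsilon$-polymatroid has a plan of cost at most $\ell+\eta$.*

*Proof.* There are finitely many plans, so the least cost is continuous in $h$. If the claim failed along a sequence $\varepsilon\to0$, a limit point of the counterexamples would be an edge-dominated polymatroid with least cost at least $\ell+\eta$. ∎

Fix this $\varepsilon$. An *instance* consists of a downward-closed family $\mathcal F\supseteq\mathcal E$ and, for each $S\in\mathcal F$, a relation $R_S$ on $S$ with at most $N^\Lambda$ tuples. A *solution* is an assignment to $\mathcal V$ whose projection onto each $S\in\mathcal F$ lies in $R_S$.

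Initially, $\mathcal F$ consists of the subsets of hyperedges, and $R_S$ is the intersection of the projections of all atoms that contain $S$. The solutions are then exactly the satisfying assignments of $Q$.

For $S\subseteq T\in\mathcal F$, let $\deg(T|S)$ be the largest number of extensions in $R_T$ of a tuple on $S$. In particular, $\deg(T|\emptyset)=|R_T|$.

**Algorithm 1: Solve(instance).**

1. Delete tuples by semijoins until $R_S$ is the projection of $R_T$ for all $S\subseteq T\in\mathcal F$. If a relation is empty, return false.
2. Suppose some $S,T\in\mathcal F$ have $ST\notin\mathcal F$ and $|R_S\bowtie R_T|\le N^\Lambda$. Add this join and its missing projections to the instance, and return the result of recursing.
3. Suppose some $S\subseteq T\in\mathcal F$ have $\deg(T|S)>N^\varepsilon|R_T|/|R_S|$. Call a tuple of $R_S$ *heavy* if it has more than $N^{\varepsilon/2}|R_T|/|R_S|$ extensions in $R_T$, and *light* otherwise. Recurse twice, with $R_S$ restricted to its heavy and to its light tuples, and return the disjunction.
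4. Otherwise, call the instance *uniform*. Apply Lemma 6.5, recurse on each residual instance it produces, and return the disjunction of its answer and theirs.

Steps 1 and 2 preserve the set of solutions, and Step 3 partitions it. Each takes time $\tilde O(N^\Lambda)$. Indeed, Step 1 deletes each tuple at most once, and the size of a join can be computed without listing it.

The *profile* of a uniform instance is $h(S)=\log_N|R_S|$ for $S\in\mathcal F$, and $h(S)=\Lambda$ otherwise.

**Lemma 6.4.** *The profile is an $\varepsilon$-polymatroid. Moreover, $\deg(T|S)\le N^{h(T|S)+\varepsilon}$ for all $S\subseteq T\in\mathcal F$.*

*Proof.* The degree bound holds because Step 3 does not apply. Monotonicity follows from Step 1, and edge domination holds because relations only shrink.

Consider two sets $S,T$. If $S\notin\mathcal F$, then $h(ST)=h(S)=\Lambda$, and submodularity reduces to monotonicity. The case $T\notin\mathcal F$ is symmetric. If both sets lie in $\mathcal F$, then
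$$N^{h(ST)}\le|R_S\bowtie R_T|\le|R_S|\cdot\deg(T|S\cap T)\le N^{h(S)+h(T)-h(S\cap T)+\varepsilon}.$$
The first inequality follows from Step 1 if $ST\in\mathcal F$, and from Step 2 otherwise. ∎

### 6.3 Executing a Plan

**Lemma 6.5.** *Given a uniform instance, we can compute in time $N^{\ell+O(\eta)}$ a Boolean answer and at most $|\mathcal V|$ residual instances, such that:*

- *each residual instance is obtained by shrinking one relation by a factor of at least $N^\varepsilon$;*
- *if the answer is true, then $Q$ is true;*
- *if the instance has a solution, then the answer is true or some residual instance has a solution.*

*Proof.* Let $h$ be the profile, and choose a plan of cost at most $\ell+\eta$. Note that $h(S)<\Lambda$ implies $S\in\mathcal F$. For each step we construct a *filter*, which is a set of assignments to its bag $U$.

*Join.* Here $h(U)<\Lambda$, and the filter is $R_U$.

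*Ordinary product.* Each of $h(GX),h(GY),h(GZ)$ is at most $\mathsf{MM}<\Lambda$. For each $g\in R_G$, form the box whose sides are the extensions of $g$ in $R_{GX}$, $R_{GY}$ and $R_{GZ}$. The filter is the union of these boxes, each labeled by its $g$. Lemma 6.4 bounds their sides, so one product per box takes total time $N^{\mathsf{MM}+O(\varepsilon)}$.

*Latent product.* We have $h(G_0XYZ)\le\mathsf{LMM}$ and $h(G)\le\mathsf{LMM}+\varepsilon$, so both sets lie in $\mathcal F$. View $T=R_{G_0XYZ}$ as a ternary relation by tagging the value of each part with the value of $G_0$. Apply Lemma 6.2 with $\rho=N^{-\varepsilon}$. By items 1 and 2, all elements of a box carry the tag of its pivot.

Let $h'=h(\cdot\,|G_0)$, and compute $I$ and $\Delta$ under $h'$. Up to additive terms $O(\varepsilon)$, Lemma 6.4 gives
$$\log_NK\le h(G_0)+I(Y;XZ),\qquad\log_N|A_w|\le h'(X|Y),\qquad\log_N|C_w|\le h'(Z|Y),$$
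$$\log_N\beta\le I(Y;XZ)+h'(X|Y)+h'(Y|X)+h'(Z|Y)+h'(Y|Z)-h'(XYZ).$$
Expanding the definitions shows that the last expression equals $h'(Y|XZ)+\Delta$. Since all elements of $B_w$ have the same tag, we also have $|B_w|\le N^{h'(Y)+\varepsilon}$. Hence $|B_w|\le N^{b_{h'}+O(\varepsilon)}$.

Make one copy of each box for every $g\in R_G$ that extends its tag, and let the filter be the union of these labeled boxes. There are at most $N^{h(G)+I(Y;XZ)+O(\varepsilon)}$ of them. One product per box therefore takes total time $N^{\mathsf{LMM}+O(\varepsilon)}$. The residual instance for this step replaces $R_{G_0XYZ}$ by $T'$.

*Elimination.* Keep a table for each current hyperedge, starting from the relations $R_e$. In each step, take the assignments in the filter that satisfy all tables meeting the eliminated block, and project the block away.

For a join, this is a scan of the filter. For a labeled box, it is one Boolean matrix product whose inner dimension is the eliminated part. Indeed, each relevant hyperedge misses one of the other two parts, so it can be checked while filling one of the two matrices. The new table is the union of the results, and its size is bounded by the time spent.

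By induction, the last table is nonempty exactly when some assignment satisfies every $R_e$ and passes every filter. This is our answer, and a true answer satisfies $Q$. A solution of the instance passes every join filter and every ordinary filter. It fails a latent filter only if its projection lies in the corresponding $T'$, in which case it solves that residual instance. ∎

### 6.4 Putting the Pieces Together

*Proof of Theorem 6.1.* For $S\subseteq T\subseteq\mathcal V$, let $\psi(S,T)=\log_N\deg(T|S)$ if $T\in\mathcal F$, and $\psi(S,T)=\Lambda+1$ otherwise. Measure the sum of all these terms after Step 1. It is nonnegative and bounded by a constant, and no term ever increases.

Each recursive call that survives Step 1 lowers the sum by at least $\varepsilon/2$:

- In Step 2, the term $\psi(\emptyset,ST)$ falls by at least $1$.
- In the heavy branch of Step 3, at most $N^{-\varepsilon/2}|R_S|$ tuples remain, so $\psi(\emptyset,S)$ falls by at least $\varepsilon/2$.
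- In the light branch, $\psi(S,T)$ falls by at least $\varepsilon/2$.
- In a residual instance, $\psi(\emptyset,G_0XYZ)$ falls by at least $\varepsilon$.

The recursion tree thus has constant depth and constant branching. Each node takes time $N^{\ell+O(\eta)}$. By induction on the tree, a call returns true whenever its instance has a solution, and only if $Q$ is true. Choosing $\eta$ small enough completes the proof. ∎

### 6.5 Triangles in a Preprocessed Graph

Define the *cost* of a box with sides of sizes $N^a,N^b,N^c$ to be $N^{\mu(a,b,c)}$. A single triple is a box of cost $1$. Grouping by any variable, however it is built, yields a family of boxes, so part (b) below applies to every such choice.

**Theorem 6.6.** *Let $R(X,Y)$, $S(Y,Z)$ and $T(X,Z)$ have at most $N$ tuples each, and fix $\varepsilon_0>0$.*

*(a) In deterministic time $\tilde O(N^{3/2})$, we can cover all triangles by boxes of total cost $O(N^{\tau_\mu+\varepsilon_0})$. Afterwards, given any subrelations of $R,S,T$, we can decide whether they contain a triangle in time $O(N^{\tau_\mu+2\varepsilon_0})$.*

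*(b) There are inputs on which every cover of the triangles by boxes has total cost $\Omega(N^{\tau_\mu}/\log N)$.*

*(c) There is a constant $\kappa>0$ such that, after preprocessing in time $\tilde O(N^{3/2})$, triangle detection in subrelations takes time $O(N^{4/3-\kappa})$.*

Part (c) uses a theorem of Alman, Nogler and Vassilevska Williams [7, Corollary 1.2 and Lemma 7.7]. Suppose a tripartite graph has parts of sizes $n,\sqrt n,n$, with $O(n^{3/2})$ edges between the two large parts. Then one can determine in time $O(n^{1.9997334})$ which of these edges lie in a triangle.

*Proof.* (a) List all triangles, in time $\tilde O(N^{3/2})$. Run Algorithm 1 with $\Lambda=2$ on the instance formed by this list and its projections. Step 2 never applies.

By Lemma 5.1, every edge-dominated polymatroid satisfies $\min(h(XYZ),L_h)\le\tau_\mu$ for some choice of pivot part. By the argument of Lemma 6.3, this holds for profiles up to an error $\varepsilon_0/2$, once $\varepsilon$ is small enough.

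At a uniform instance, if $h(XYZ)$ attains the minimum, output its triples. Otherwise, output the boxes of Lemma 6.2 and recurse on $T'$. The recursion tree has constant size as before, and each node takes time $\tilde O(N^{3/2})$. To test subrelations, run one product in each box.

(b) Let $\delta=\tau_\mu-1$, $n=\lceil N^{1-\delta}\rceil$, $D=\lceil N^\delta\rceil$ and $q=D/n$. Take $R=[n]\times[D]$ and $S=[D]\times[n]$. Put each pair of $[n]^2$ into $T$ independently with probability $q$. With high probability $|T|=\Theta(N)$, so there are $\Theta(N^{\tau_\mu})$ triangles. Rescaling $N$ by a constant meets the size bound.

By the Chernoff bound and a union bound, with high probability all sets $A,C\subseteq[n]$ satisfy
$$|T\cap(A\times C)|\le6q|A||C|+4(|A|+|C|)\log_2n.$$
A box $A\times B\times C$ with $B\subseteq[D]$ contains at most $|B|$ times this many triangles. Its cost is at least $\max(|A||B|,\ |B||C|,\ |A||C|)$.

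If $\mu=\bar\omega$, then $\delta=\frac13$ and $q|B|=O(1)$. If $\mu=\omega^\square$, then $q=\Theta(D^{\gamma-1})$, so $q|B|=O(|B|^\gamma)$, and the cost is at least $|A||C||B|^\gamma$. In both cases, a box contains at most $O(\log N)$ times as many triangles as its cost.

(c) Take $\mu=\bar\omega$ and add a third option at each uniform instance. Let $n=\lceil N^{2/3}\rceil$. Cut the values of $X$ and $Z$ into blocks of size $n$, and those of $Y$ into blocks of size $\sqrt n$. To test subrelations, apply the cited theorem to each triple of blocks. Writing $u^+=\max(u,0)$, this has exponent at most
$$F_h=1.3332+\big(h(X)-\tfrac23\big)^++\big(h(Z)-\tfrac23\big)^++\big(h(Y)-\tfrac13\big)^+.$$

Let $h$ be an edge-dominated polymatroid with $h(XYZ)\ge\frac43$, and let $Y$ be the variable of least entropy. Submodularity gives $h(X),h(Z)\le\frac23$. If $h(Y)\le\frac13$, then $F_h=1.3332$. Otherwise $L_h<\frac43$, by Lemma 5.1.

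Hence the minimum of $h(XYZ)$, $L_h$ and $F_h$ over all namings of the variables is always below $\frac43$. This minimum is continuous on a compact set, so it is at most $\frac43-3\kappa$ for some $\kappa>0$. Now proceed as in (a). ∎

## 7 Related Work

Our width extends that of [3], and we keep its elimination orders and splits. The uniformization in Section 6.2 is due to Marx [19], and it was refined by Berkholz and Schweikardt [11] and by Abo Khamis and Chen [1, 2].

The pivot cover combines two known ideas. Chan, Vassilevska Williams and Xu [14] hit the pairs that have many witnesses and then multiply within the resulting groups. Like Chan and Lewenstein [13], they apply such decompositions to weighted problems in preprocessed universes.

The closest precursor of the second idea is the work of Gupta et al. [15]. They find dense clusters in bounded-degree graphs with many triangles, in order to speed up distributed sparse MM with known support. Our bound on $|B_w|$ is a counting argument of the same type. What we add is a cost formula valid for arbitrary degree profiles, its use inside plans for all queries, and the tight exponents.

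In information theory, a pivot corresponds to the auxiliary variable of the Ahlswede–Körner lemma [6]. The quantity $\Delta$ appears in the non-Shannon inequalities of Makarychev, Makarychev, Romashchenko and Vereshchagin [18]. Lanzinger, Merkl and Suciu [16] use related inequalities to separate combinatorial widths, and Bringmann and Gorbachev [12] separate further combinatorial widths. Those separations do not involve MM.

The lopsided instance in Theorem 6.6(b) is the familiar hard case of sparse MM [5]. Alman and Vassilevska Williams [8], and then Alman, Nogler and Vassilevska Williams [7], obtained faster algorithms for lopsided instances by modifying the multiplication algorithm itself. Theorem 6.6(c) shows that, after preprocessing, this is the only case standing between general graphs and an exponent below $4/3$.

## 8 Conclusion

The variables of a query are not the only useful ways to group a matrix product. Pivots drawn from the data give a width that can be attained for every query and is strictly smaller on concrete ones.

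Three questions remain open. First, our separations vanish at $\omega=2$, and we do not know whether the two widths coincide there. Second, we have only an upper bound on $\mathsf{lsubw}_\mu(Q_{\rm st})$. Third, a latent step needs a nonempty group-by set or a preprocessing phase to pay for its pivots, so it does not improve triangle detection from scratch.

## Appendix A: Missing Details from Section 5

Write $y=h(Y)$ and $t=h(XYZ)$. If the three pairs have value at most $1$, then
$$t-1\le y\le2-t,\qquad L_h\le y+1-t+\mu(1-y,\ b_h,\ 1-y),\qquad b_h\le y.\tag{2}$$
The first pair of inequalities follows from submodularity. The second follows from $I(Y;XZ)\le y+1-t$ and $h(X|Y),h(Z|Y)\le1-y$.

### A.1 Proof of Lemma 5.1

**Square cost.** Let $\delta=\tau_\mu-1=\frac1{3-\gamma}$, which is at most $\frac12$. By (2), we have $\delta\le y\le1-\delta$ and
$$L_h\le y-\delta+\omega^\square(1-y,\ y,\ 1-y).$$
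The right side is convex in $y$. At both endpoints it equals $2-2\delta+\gamma\delta=1+\delta$.

**Rectangular cost.** Now $t\ge\frac43$ and $\frac13\le y\le\frac23$. Since $y$ is the least of the three singleton values,
$$h(Y|XZ)+\Delta=2h(XY)+2h(YZ)+h(XZ)-h(X)-h(Y)-h(Z)-2t\le\tfrac73-3y.$$
Hence $b_h\le b:=\min(y,\frac7{12})$. Since $b\ge\frac13\ge\frac{1-y}2$, inequalities (1) and (2) give
$$L_h\le\frac23+b+\frac{(1-y)^2}{4b}.$$

For $y\le\frac7{12}$, the right side equals
$$\frac43+\frac{(3y-1)(5y-3)}{12y}.$$
This is $\frac43$ at $y=\frac13$, and it is smaller on the rest of the range because $\frac7{12}<\frac35$. For $y\ge\frac7{12}$, the right side is at most its value at $y=\frac7{12}$. ∎

### A.2 Proof of Theorem 5.2

Let $\alpha=\frac{\omega-1}{\omega+1}$, so that $\frac{3\omega-1}{\omega+1}=1+2\alpha$.

**Direction $\mathsf{subw}_\mu\ge1+2\alpha$.** Put $h(S)=\alpha|S|$ if $S\subseteq\{P\}$, and $h(S)=\alpha|S|+1-2\alpha$ otherwise. This is an edge-dominated polymatroid. Every set of at least four variables has value at least $1+2\alpha$.

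Suppose some plan costs less than $1+2\alpha$. Consider its first step that eliminates one of $P,X,Y,Z$. The bag $U$ contains all four, so the step must use a split.

By Proposition 4.3, removing any one part from $U$ leaves at most three variables. Each variable survives at least two of the three removals, so $2|U|\le9$. Thus $U=\{P,X,Y,Z\}$, and all three parts are nonempty.

Suppose $P$ lies in a part. Together with one variable from each of the other parts, it forms one of the three stacked faces. The outer vertex of that face is adjacent to the eliminated block but is not in $U$, so it was eliminated earlier. Since then, some hyperedge has contained the whole face. That hyperedge meets all three parts, a contradiction.

The split is therefore $(X;Y;Z|P)$. It costs $\alpha+\omega(1-\alpha)=1+2\alpha$, again a contradiction.

**The outer vertices.** For both upper bounds, eliminate the outer vertices first. In each step, group by the neighbor of largest entropy $s$. The three dimensions are at most $1-s$, $\min(s,1-s)$ and $\min(s,1-s)$.

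For $s\ge\frac12$, the cost is at most $s+\omega(1-s)$. For $s\le\frac12$, it is at most $1+(1+\gamma)s$. Both are at most
$$\frac{\omega+1}2\le1+\frac\omega3\le1+2\alpha.$$

Next we eliminate $X$, for which $(X;Y;Z|P)$ is a split. The remaining three variables then cost at most $\frac32$. It remains to bound the step that eliminates $X$. Write $g=h(P)$.

**Direction $\mathsf{subw}_\mu\le1+2\alpha$.** If $g\le\alpha$, Fact 3.1 gives cost at most $g+\frac{2\omega}{\omega+1}\le1+2\alpha$. If $g\ge\alpha$, then $\mathsf{MM}\le g+\omega(1-g)\le1+2\alpha$.

**Direction $\mathsf{lsubw}_\mu\le c:=1+\frac\omega3$.** Suppose that the join and the ordinary product both cost more than $c$. The join costs at most $\min(g+t,\ 1+t-y)$. The product costs at most $g+\omega(1-g)$, and also at most $2-g+\gamma y$. Using $\omega-c=2c-3$, we obtain
$$t>c-g,\qquad t>c-1+y,\qquad(1+\gamma)g<2c-3,\qquad g<2-c+\gamma y.\tag{3}$$

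Use the latent product with pivot part $Y$ and $G_0=\emptyset$. Its first term is $t\le\frac32<c$. We bound its second term, $g+L_h$, using (2) and $\mu\le\omega^\square$.

*Case $y\ge\frac12$.* Averaging the first two inequalities of (3), with weights $\gamma$ and $1-\gamma$, gives $t>c-\gamma g-(1-\gamma)(1-y)$. Hence
$$g+L_h\le g+y+2-t+\gamma(1-y)<3-c+(1+\gamma)g<c.$$

*Case $y\le\frac12$.* Here $2-c=\frac{1-\gamma}3$, and (3) gives
$$g+L_h\le g+3-t-(1-\gamma)y<3-c+\tfrac23(1-\gamma)+(3\gamma-1)y.$$
It suffices to show that $\frac23(1-\gamma)+(3\gamma-1)y\le2c-3=\frac{1+2\gamma}3$.

By (2) and (3), we have $y\ge t-1>c-1-g>2c-3-\gamma y$, and so $y>\frac13$. The left side of the required inequality is linear in $y$. It equals $\frac{1+\gamma}3$ at $y=\frac13$ and $\frac{1+5\gamma}6$ at $y=\frac12$. Both values are at most $\frac{1+2\gamma}3$. ∎

### A.3 Proof of Theorem 5.3

Let $\sigma$ denote $\frac{2\omega}{\omega+1}$ for the old width and $\tau_\mu$ for the new one. In both cases $\frac43\le\sigma\le\frac32$.

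**Direction $\le$.** Let $G_0$ be a pair $\{P_i,P_j\}$ of largest entropy $p$. Edge domination and Shearer's inequality give $h(P)\le\min(1,\frac{kp}2)$. Under $h'=h(\cdot\,|G_0)$, each of the pairs $XY$, $YZ$ and $XZ$ has value at most $1-p$.

Eliminate $X$ first. The join costs at most $h(P)+h'(XYZ)$. The ordinary product costs at most $h(P)+\mu(h'(X),h'(Y),h'(Z))$. The second term of the latent product is $h(P)+L_{h'}$.

Apply Fact 3.1 for the old width and Lemma 5.1 for the new one, scaled by $1-p$. The best available of these quantities is at most
$$\min\Big(1,\frac{kp}2\Big)+\sigma(1-p)\le1+\Big(1-\frac2k\Big)\sigma,$$
where we use $\frac k2\ge\sigma$. The first term of the latent product is at most $p+\frac32(1-p)\le\frac32$, which is below this bound because $k\ge4$.

Finally, eliminate all other variables in one join. By monotonicity and Proposition 4.3, this costs no more than the first step.

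**Direction $\ge$.** Any two variables share an atom, so the first bag is $\mathcal V$. By Proposition 4.3, a split with an empty part costs at least $h(\mathcal V)$. Every triple other than $XYZ$ lies in an atom, so the only remaining split is $(X;Y;Z|P)$.

Given an edge-dominated polymatroid $h_0$ for the triangle, define
$$h(S)=\frac{|S\cap P|}k+\Big(1-\frac2k\Big)h_0(S\setminus P).$$
This is edge-dominated for $Q_k$. Conditioning on a subset of $P$ does not change the values on $X,Y,Z$. Hence the first step costs at least $1+(1-\frac2k)m$, where $m$ is the least of $h_0(XYZ)$, $\mu(h_0(X),h_0(Y),h_0(Z))$ and, for the new width, the three values of $L_{h_0}$.

For the old width, take $h_0$ from Section 2. Then $m=\frac{2\omega}{\omega+1}$.

For the new width, let $\delta=\tau_\mu-1$. Take independent variables $a,b,c$ of entropy $\delta$ and $e$ of entropy $1-2\delta$, and set $X=(a,e)$, $Y=b$ and $Z=(c,e)$. All pairs have value $1$, and $\Delta=1-2\delta$. The relevant costs are:

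- $1+\delta$ for the join;
- $\mu(1-\delta,\ \delta,\ 1-\delta)$ for the ordinary product and for pivot part $Y$;
- $1-2\delta+\mu(\delta,\ 1-\delta,\ \delta)$ for pivot part $X$ or $Z$.

For $\mu=\omega^\square$, all three equal $1+\delta$. For $\mu=\bar\omega$, we have $\delta=\frac13$, and all three are at least $\frac43$ because $\mu$ is at least the sum of any two of its arguments. Thus $m=\tau_\mu$. ∎
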